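# DP-ME: Private and Fair Bandits When Every User Has Her Own Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash social welfare ranks policies in the same way whatever unit each individual uses for her own utility. Private bandit algorithms for Nash regret nevertheless assume that all users report rewards in one common unit. We ask what happens when each user's reward is multiplied by her own hidden unit, known only to lie in $[1,R]$. The objective does not change, but the learning problem does.

We give a framework, Differentially Private Mellin Elimination (DP-ME), for both global and local privacy. Consider $k$ arms, $T$ users and a best mean bounded away from zero, and put $n=\epsilon^2T/k\ge1$. Under $\epsilon$-local privacy, we prove that the minimax Nash regret is
$$\exp\Big(-\tfrac12\Big(\sqrt{\log^2 n+\log^2R}-\log R\Big)\Big)$$
up to logarithmic factors in $T$. We obtain an analogous tight formula under global privacy when $\epsilon\le\sqrt{k/T}$. For fixed $k$ and $\epsilon$, Nash regret can vanish if and only if $\log R=o(\log^2T)$. Finally, when $R$ is any positive power of $T$, local privacy is polynomially more costly than global privacy, even for constant $\epsilon$.

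## 1 Introduction

Bandit algorithms are used to assign treatments and services to people who arrive one at a time. Such an algorithm should protect each person's outcome, and it should not sacrifice some people for the benefit of others. Sarkar, Pandey and Ray Chowdhury (2025a) study the two requirements together. They use differential privacy (DP) for the first and the Nash regret of Barman et al. (2023) for the second. Up to logarithmic factors, their bounds for the DP-NCB framework in the global and local models are
$$\xi_{\rm G}(T)=\sqrt{\frac kT}+\frac{k}{\epsilon T},\qquad \xi_{\rm L}(T)=\frac1\epsilon\sqrt{\frac kT}. \tag{1}$$
These bounds assume that an arm has the same reward distribution for every user.

To see the force of this assumption, consider a trial of $k$ training programmes for small businesses. A programme raises revenue by a random fraction, and each participant records her gain in money. The gain is then proportional to the size of her business. Sizes may differ by orders of magnitude, and the learner is not told them. Each reward is thus measured in a personal, hidden unit.

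**Nash social welfare** is designed for this situation. It is the only power mean whose ranking of outcomes is unchanged when each individual's utility is rescaled separately (Nash, 1950; Moulin, 2004). Hidden units therefore leave Nash regret as it was. Total reward, in contrast, would be governed by the largest businesses.

It is less clear that a private learner can cope. If the units lie in $[1,R]$, one could calibrate the privacy noise to the range $[0,R]$. This multiplies the bounds (1) by $R$ even when all units happen to equal one, so it gives nothing once $R\ge\sqrt T$. One could instead take logarithms, which turns units into additive offsets. But this ranks arms by the wrong quantity. An arm that always pays $1/4$ then beats an arm that pays $1$ or $1/100$ with equal probability, although the second has twice the mean.

We therefore ask: *how much Nash regret does a private learner incur because users have no common unit?* The answer is expressed by the function
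$$\Psi_R(\xi)=\exp\Big(\tfrac12\log R-\sqrt{\tfrac14\log^2R+\log^2(1/\xi)}\Big),\qquad 0<\xi\le1, \tag{2}$$
with $\Psi_R(\xi)=1$ for $\xi>1$. For fixed $R$ and small $\xi$ it is about $\sqrt R\,\xi$. For very large $R$, its logarithm is about $-\log^2(1/\xi)/\log R$.

**Our Contributions**

- We propose DP-ME, which is $\epsilon$-DP and tolerates any sequence of units in $[1,R]$. When the best mean is bounded below, its Nash regret is $\widetilde O(\Psi_R(\xi_{\rm G}))$ in the global model and $\widetilde O(\Psi_R(\xi_{\rm L}))$ in the local model. Tildes hide polylogarithmic factors in $T$, and never factors depending on $R$.

- We prove matching lower bounds for all $\epsilon\le1$ in the local model, and for $\epsilon\le\sqrt{k/T}$ in the global model. For fixed $k,\epsilon$ and $R=T^\lambda$, the local minimax rate is $\widetilde\Theta(T^{-\gamma(\lambda)})$, where
$$\gamma(\lambda)=\tfrac12\big(\sqrt{1+\lambda^2}-\lambda\big).$$

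- We locate the limit of learnability. For fixed $k$ and $\epsilon$, Nash regret can vanish exactly when $\log R=o(\log^2T)$. This holds in both models and without privacy, and it needs no assumption on the best mean.

- For every $\lambda>0$ and fixed $k,\epsilon$, we show that global privacy admits an exponent strictly larger than $\gamma(\lambda)$. With a common unit, both models have exponent $1/2$.

## 2 Preliminaries

Throughout, $k\ge2$, $T\ge\max\{k,3\}$, $\epsilon\in(0,1]$, $R>1$ and $L=\log R$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Bandits with personal units.** Arm $a\in[k]$ has a distribution $\nu_a$ on $[0,1]$ with mean $\mu_a$. A best arm $a^*$ has mean $\mu^*$. User $t$ has a unit $s_t\in[1,R]$. The sequence $s_1,\dots,s_T$ is arbitrary, fixed in advance and hidden. When the learner pulls $I_t$, the user receives
$$X_t=s_tY_t,\qquad Y_t\sim\nu_{I_t}\ \text{ drawn independently}.$$
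The learner knows $k,T,\epsilon$ and $R$.

The Nash social welfare $(\prod_t\mathbb E X_t)^{1/T}$ and its optimal value share the factor $(\prod_ts_t)^{1/T}$. After removing that factor, their difference is the usual Nash regret:
$$\mathrm{NR}_T=\mu^*-\Big(\prod_{t=1}^T\mathbb E[\mu_{I_t}]\Big)^{1/T}\ \ge\ \mathrm{AR}_T:=\mu^*-\frac1T\sum_{t=1}^T\mathbb E[\mu_{I_t}].$$

**Differential privacy.** An algorithm is $\epsilon$-*global DP* if
$$\Pr[I_{1:T}=a_{1:T}\mid x]\le e^\epsilon\Pr[I_{1:T}=a_{1:T}\mid x']$$
for every arm sequence $a_{1:T}$ and all reward sequences $x,x'\in[0,R]^T$ that differ in one entry. It is $\epsilon$-*local DP* if it sees each $X_t$ only through a channel whose output probabilities change by a factor of at most $e^\epsilon$ between any two inputs in $[0,R]$. The channel may depend on earlier reports.

**Minimax Nash regret.** Let $V_{\rm G}(\mu_0)$, $V_{\rm L}(\mu_0)$ and $V_{\rm N}(\mu_0)$ be the minimax Nash regrets under global, local and no privacy. The worst case is over all unit sequences and all instances with $\mu^*\ge\mu_0$. For constant $\mu_0>0$, this condition says that a user's unit is comparable to her best expected reward. The choice $\mu_0=0$ imposes no condition.

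We use the following elementary facts, proved in Appendix C.1.

**Claim 1.** *The function $\Psi_R(\xi)$ is nondecreasing in $R$, and nondecreasing and concave in $\xi$. It satisfies $\Psi_R(\xi)\ge\min\{\xi,1\}$, and $\Psi_R(u\xi)\le u\Psi_R(\xi)$ for $u\ge1$. For $\beta\ge0$,*
$$\frac{\beta^2}{L+\beta}\le\log\frac1{\Psi_R(e^{-\beta})}\le\frac{\beta^2}{L}. \tag{3}$$

Our lower bounds involve a slightly smaller function:
$$\underline\Psi_R(\xi)=\frac{\psi}{\log(e/\psi)},\qquad\text{where }\ \psi=\Psi_R\Big(\frac{p}{\log(1/p)}\Big),\quad p=\min\{\xi,1/e\}.$$
By Claim 1, $\underline\Psi_R(\xi)\ge c\,\Psi_R(\xi)/\log^2T$ whenever $\xi\ge1/T$.

## 3 A Primer on Algorithm Design

For a distribution $\rho$ on $[0,1]$ and $\operatorname{Re}z>0$, let $M_\rho(z)=\int x^z\rho(dx)$ be its Mellin transform, with $0^z=0$. It is analytic and bounded by one, and $M_\rho(1)$ is the mean of $\rho$. Write $M_a=M_{\nu_a}$.

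The algorithm works in batches $r=0,1,\dots$ of lengths $n_r=2^rk$. Within a batch, it assigns each user a uniformly random active arm. All active arms thus face the same mixture of units, and the data from arm $a$ estimate
$$G_{r,a}(z)=\Lambda_r(z)M_a(z),\qquad \Lambda_r(z)=\frac1{n_r}\sum_{t\in\text{batch }r}(s_t/R)^z .$$
We want to compare arms at $z=1$, but there the factor $\Lambda_r$ may be as small as $1/R$. We therefore take measurements near the imaginary axis, where all users have comparable weight, and infer the comparison at $z=1$ from them.

**Step I (Private Estimation).** Let $h=1/(L+2)$. For $\sigma\in[h,1/2]$, consider the segment
$$\Gamma_\sigma=\{\sigma+\mathrm iy:\ |y|\le\log T\}.$$
We take $\sigma=h$ everywhere except in Theorem 5. For $x\in(0,1]$, define the features
$$\Phi_{j,m}(x)=x^{\sigma+\mathrm ijh}\,\frac{(h\log x)^m}{m!},\qquad |j|\le\Big\lceil\frac{\log T}{h}\Big\rceil,\quad 0\le m\le\lceil\log_2T\rceil,$$
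and put $\Phi_{j,m}(0)=0$. Note that $\sum_{m\ge0}|\Phi_{j,m}(x)|\le x^{\sigma-h}\le1$. Taking real and imaginary parts gives a vector $\Phi(x)\in[-1,1]^d$ with $d=O((L+2)\log^2T)$.

For $z=\sigma+\mathrm iy\in\Gamma_\sigma$, let $j$ be an integer nearest to $y/h$ and put $\zeta=\mathrm i(y/h-j)$. Since $|\zeta|\le1/2$, the exponential series gives
$$\Big|x^z-\sum_{m\le\lceil\log_2T\rceil}\Phi_{j,m}(x)\,\zeta^m\Big|\le\frac1T . \tag{4}$$
We define $\widetilde G_{r,a}(z)$ as the sum in (4), with each feature replaced by a private estimate of its average for arm $a$ in batch $r$. The error tolerance is
$$\eta_r=C_0\,d\log(dT)\,\xi(n_r).$$
Here $\xi$ is $\xi_{\rm G}$ or $\xi_{\rm L}$ according to the model, and $C_0$ is a large absolute constant.

**Step II (Elimination).** The unknown factor $\Lambda_r$ cancels in the identity $G_{r,b}M_a=G_{r,a}M_b$. We say that $a$ *passes against* $b$ if there are distributions $\rho,\rho'$ on $[0,1]$ such that
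$$M_\rho(1)\ge\max\{M_{\rho'}(1),\mu_0\}\quad\text{and}\quad\big|\widetilde G_{r,b}M_\rho-\widetilde G_{r,a}M_{\rho'}\big|\le2\eta_r\ \text{ on }\Gamma_\sigma. \tag{5}$$
Here $\rho$ and $\rho'$ are candidates for $\nu_a$ and $\nu_b$ under which $a$ is at least as good as $b$. Condition (5) is a convex feasibility problem, and it involves no estimate of the units.

> **Algorithm 1: DP-ME**
>
> **Input:** $k,T,\epsilon,R$ and $\mu_0\in(0,1]$. Set $A_0=[k]$.
>
> For $r=0,1,\dots$, stopping after round $T$:
>
> 1. In each of the next $n_r$ rounds, pull $I_t\sim\mathrm{Unif}(A_r)$ independently.
> 2. For each $a\in A_r$, obtain a noisy version $\widetilde S_a$ of the sum of $\Phi(X_t/R)$ over the rounds of this batch with $I_t=a$.
>    - *GDP-ME:* the learner adds independent $\mathrm{Lap}(2d/\epsilon)$ noise to each coordinate of the sum.
>    - *LDP-ME:* each user adds such noise to her own vector before sending it.
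> 3. Form $\widetilde G_{r,a}$ from the estimates $|A_r|\widetilde S_a/n_r$.
> 4. Let $A_{r+1}$ consist of the arms in $A_r$ that pass against every arm in $A_r$. If there are none, set $A_{r+1}=A_r$.

## 4 GDP-ME: Mellin Elimination in Global DP

**Theorem 1 (Nash regret in the global model).**

*(a) For every unit sequence and every instance with $\mu^*\ge\mu_0$, GDP-ME satisfies*
$$\mathrm{NR}_T\le\frac{C\log k}{\mu_0}\,\Psi_R\big(\xi_{\rm G}(T)\log^6T\big).$$

*(b) For every $\mu_0\le1/2$,*
$$V_{\rm G}(\mu_0)\ge c\,\underline\Psi_R\Big(\frac k{\epsilon T}\Big)\qquad\text{and}\qquad V_{\rm N}(\mu_0)\ge c\,\underline\Psi_R\Big(\frac kT\Big).$$

**Remark 4.1 (Comparison of the bounds).** The privacy term dominates $\xi_{\rm G}$ when $\epsilon\le\sqrt{k/T}$. In that regime, $V_{\rm G}(\mu_0)=\widetilde\Theta(\Psi_R(k/(\epsilon T)))$ for every fixed $\mu_0\in(0,1/2]$. For larger $\epsilon$ we do not determine the exact exponent. Theorem 5 shows that (a) can be improved when $\epsilon$ is constant.

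**Theorem 2 (Privacy guarantee).** *GDP-ME is $\epsilon$-global DP, and LDP-ME is $\epsilon$-local DP.*

The proof is in Appendix B. It uses only that rewards lie in $[0,R]$.

## 5 LDP-ME: Mellin Elimination in Local DP

In the local model, our upper and lower bounds agree for all $k,T,\epsilon$ and $R$.

**Theorem 3 (Nash regret in the local model).**

*(a) For every unit sequence and every instance with $\mu^*\ge\mu_0$, LDP-ME satisfies*
$$\mathrm{NR}_T\le\frac{C\log k}{\mu_0}\,\Psi_R\big(\xi_{\rm L}(T)\log^6T\big).$$

*(b) For every $\mu_0\le1/2$, we have $V_{\rm L}(\mu_0)\ge c\,\underline\Psi_R(\xi_{\rm L}(T))$.*

*Consequently, for fixed $\mu_0\in(0,1/2]$ and $n=\epsilon^2T/k\ge1$,*
$$V_{\rm L}(\mu_0)=\widetilde\Theta\Big(\exp\Big(-\tfrac12\Big(\sqrt{\log^2n+\log^2R}-\log R\Big)\Big)\Big).$$

**Remark 5.1 (Cost of personal units).** At $R=\sqrt n$, the bound obtained by calibrating noise to the range is already vacuous, while the minimax rate is about $n^{-0.309}$. At $R=n$ the rate is $n^{-(\sqrt2-1)/2}$. It remains polynomial for every polynomial $R$.

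**Remark 5.2 (Known population).** The proofs of our lower bounds draw the units independently from a distribution that the learner may know. In the regimes where our bounds match, adversarial units are therefore no harder than this, up to logarithmic factors.

## 6 Analysis and Proof Sketch

Theorems 1 and 3 rest on four lemmas. Complete proofs are in Appendix C. The first lemma is a concentration bound.

**Lemma 6.1 (Good event).** *With probability at least $1-1/T$, we have $|\widetilde G_{r,a}-G_{r,a}|\le\eta_r$ on $\Gamma_\sigma$ for every completed batch $r$ and every $a\in A_r$. Call this event $\mathcal E$.*

The units conceal information at the frequencies where $\Lambda_r$ is small. The next lemma, which is the main step, limits how much they can conceal. Let $\omega(dy)=dy/(\pi(1+y^2))$ be the Cauchy distribution.

**Lemma 6.2 (Spectral inequality).** *Let $\varphi$ be the characteristic function of a probability measure supported in an interval of length $\ell>0$. For every $\beta\ge0$,*
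$$\int\tfrac12\log\big(1+e^{2\beta}|\varphi(y)|^2\big)\,\omega(dy)\ \ge\ \sqrt{\beta^2+\ell^2/4}-\ell/2 .$$

The Cauchy distribution is the harmonic measure of the right half-plane seen from $z=1$. Lemma 6.2 therefore lets us transfer a bound on $\Gamma_\sigma$ to that point.

**Lemma 6.3 (Extrapolation).** *Let $\Lambda$ be the Mellin transform of a probability measure on $[1/R,1]$. Let $\sigma\in(0,1/2]$ and $\eta\ge1/T$. Suppose that $D$ is analytic with $|D|\le2$ on $\operatorname{Re}z>0$, and that $|\Lambda D|\le4\eta$ on $\Gamma_\sigma$. Then*
$$|D(1)|\le6e\,\Psi_{R^{1-\sigma}}\big(\eta/\Lambda(\sigma)\big).$$

Applied to the test (5), this shows that every surviving arm is nearly optimal. For the lower bounds, we show that the loss in Lemma 6.3 really occurs. For finite signed measures, let $\|\cdot\|$ denote the total variation norm and $\circledast$ multiplicative convolution.

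**Lemma 6.4 (Hard population).** *Let $\beta\ge1$ and $\psi=\Psi_R(e^{-\beta})$. There are a probability measure $\Pi$ on $[1,R]$ and a signed measure $\chi$ on $(0,1]$ such that*
$$\|\chi\|\le C,\qquad\|\Pi\circledast\chi\|\le C\sqrt\beta\,e^{-\beta},\qquad\int y\,\chi(dy)\ge\frac{\psi}{2\log(e/\psi)} .$$

Perturbing an arm by $\chi$ thus changes its mean by about $\psi$. With units drawn from $\Pi$, the law of its observed rewards changes by only about $e^{-\beta}$.

## 7 Learnability and the Value of Trust

We first determine how far apart the units may be. The answer is superpolynomial in the number of users.

**Theorem 4 (Threshold).** *Fix $k$, $\epsilon$ and $\mu_0\in[0,1/2]$, and let $R$ depend on $T$. Each of $V_{\rm N}(\mu_0)$, $V_{\rm G}(\mu_0)$ and $V_{\rm L}(\mu_0)$ tends to zero if and only if $\log R=o(\log^2T)$.*

**Proof.** Put $\Psi=\Psi_R(\xi(T)\log^6T)$, and run Algorithm 1 with $\sqrt\Psi$ as its input $\mu_0$. If $\mu^*<\sqrt\Psi$, then $\mathrm{NR}_T\le\mu^*<\sqrt\Psi$. Otherwise Theorem 1(a) or 3(a) applies. So on every instance,
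$$\mathrm{NR}_T\le C\sqrt\Psi\,\log k . \tag{6}$$
If $L=o(\log^2T)$, the left inequality in (3) gives $\Psi\to0$.

Otherwise, $L/\log^2T$ is bounded away from zero along a subsequence. By the right inequality in (3), so are the lower bounds in Theorems 1(b) and 3(b). ∎

The threshold is the same in both privacy models, but the rates below it differ. A trusted learner can exploit the small variance of features that are large only for a few users. Local noise removes that advantage.

**Theorem 5 (Separation).** *Fix $k$, $\epsilon$, $\mu_0\in(0,1/2]$ and $\lambda>0$, and let $R=T^\lambda$. There is $\kappa>0$, depending only on $\lambda$, such that*
$$V_{\rm G}(\mu_0)=\widetilde O\big(T^{-\gamma(\lambda)-\kappa}\big),\qquad\text{whereas}\qquad V_{\rm L}(\mu_0)=\widetilde\Theta\big(T^{-\gamma(\lambda)}\big).$$

The proof, in Appendix C.8, runs the test (5) on several segments and shows that one of them always yields a gain.

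## 8 Conclusion

Nash welfare needs no common unit, but the difficulty of learning to maximize it depends on how much the units differ. When the privacy term dominates and the best mean is bounded below, personal units turn the rate $\xi$ into $\Psi_R(\xi)$, up to logarithmic factors.

Two exact exponents remain open. One is for the global model with $\epsilon\gg\sqrt{k/T}$, and for learning without privacy. The other is for instances with arbitrarily small $\mu^*$, where (6) and Theorem 3(b) determine the local exponent within a factor of two.

# Appendix

Appendix A reviews related work, Appendix B proves privacy, and Appendix C contains the remaining proofs.

## A Related Work

**Nash Regret and Privacy.** Barman et al. (2023) introduced Nash regret. Sarkar et al. (2025a) combined it with global and local privacy, and our question arises from their model. Later work treats sub-Gaussian rewards (Sarkar et al., 2025b), minimax rates for negative power means (Sarkar, Dutta and Ray Chowdhury, 2026) and trajectory-wise welfare (Ghosh, 2026). In these models, an arm's reward law is the same for all users. With a common unit, the lower bounds matching (1) are due to Azize and Basu (2022) and Basu et al. (2019).

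**Unknown Scales in Bandits.** The closest problem we know is that of Hadiji and Stoltz (2023). They adapt, without privacy, to a single unknown reward range and normalize regret by that range. In our model, that normalization would discount the users with small units. Krishnamurthy et al. (2018) allow bounded additive offsets that vary across rounds, and cancel them by randomizing actions. We use randomization for a similar purpose. Our batch structure follows successive elimination (Even-Dar et al., 2006) and its private version (Sajed and Sheffet, 2019).

**Deconvolution and Moduli of Continuity.** Mellin transforms are a standard tool for multiplicative measurement error with a known error law (Belomestny and Goldenshluger, 2020; Brenner Miguel et al., 2023). Here that law is unknown and is constrained only through its support. Cancelling a common unknown factor by cross-multiplication comes from blind channel identification (Xu et al., 1995). Rohde and Steinberger (2020) showed that total variation moduli govern locally private estimation of linear functionals. Polyanskiy et al. (2017) bounded such moduli by complex analysis for population recovery. Lemmas 6.3 and 6.4 can be read as computing such a modulus for the worst error law on $[1,R]$.

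**Extremal Functions.** The measure $\Pi$ in Lemma 6.4 is the continuous Dolph–Chebyshev window (van der Maas, 1954), placed on a logarithmic axis. The square-root map in the proof of Lemma 6.2 is familiar from the theory of comb domains (see Eremenko and Yuditskii, 2012).

## B Privacy Analysis of Algorithm 1

**Proof of Theorem 2.** Any two feature vectors are at $\ell_1$-distance at most $2d$. Each report in LDP-ME is therefore an $\epsilon$-DP Laplace mechanism.

For GDP-ME, fix the random seeds used to draw arms from the active sets, and consider the sequence of all noisy sums. Change the reward of one round. Sums from earlier batches keep their joint law. Given those sums, the arms pulled in the current batch are fixed. At most one sum in this batch moves, by at most $2d$ in $\ell_1$, so its density changes by a factor of at most $e^\epsilon$. Given all noisy sums so far, the later sums keep their conditional laws. The joint density thus changes by a factor of at most $e^\epsilon$. The arm sequence is a function of the noisy sums and the seeds. ∎

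## C Missing Proofs

### C.1 Proof of Claim 1

Let $\xi=e^{-\beta}\le1$ and $q=\sqrt{\beta^2+L^2/4}$. Then
$$\log(1/\Psi_R(\xi))=q-L/2=\frac{\beta^2}{q+L/2}.$$
This is nonincreasing in $L$. Since $L/2\le q\le\beta+L/2$, we also get (3) and $\Psi_R(\xi)\ge\xi$.

Next, $\Psi_R'(\xi)=(\beta/q)\,e^{L/2+\beta-q}$. This is nonnegative, increases with $\beta$ and vanishes at $\beta=0$. So $\Psi_R$ is nondecreasing and concave on $(0,\infty)$. Concavity and $\Psi_R(0+)=0$ give $\Psi_R(u\xi)\le u\Psi_R(\xi)$ for $u\ge1$. ∎

### C.2 Proof of Lemma 6.1

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If independent variables $Z_t$ satisfy $\sum_t\mathbb E|Z_t|^m\le\frac{m!}2WB^{m-2}$ for all integers $m\ge2$, then with probability at least $1-2e^{-u}$,
$$\Big|\sum_t(Z_t-\mathbb EZ_t)\Big|\le\sqrt{2Wu}+Bu.$$
Take $u=\log(4dT^3)$.

Condition on the history before batch $r$. Fix $a\in A_r$ and a real coordinate $f$ of $\Phi$. Define
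$$v_{r,a}=\frac1{n_r}\sum_{t\in\text{batch }r}\mathbb E_{Y\sim\nu_a}\big[(s_tY/R)^{2\sigma-2h}\big]\le1 .$$

*Sampling error.* The variables $Z_t=|A_r|\mathbf 1\{I_t=a\}f(X_t/R)$ are independent, with means $\mathbb E_{Y\sim\nu_a}f(s_tY/R)$. They satisfy the moment condition with $W=n_rkv_{r,a}$ and $B=k$. So their average deviates from its mean by at most $\sqrt{2kv_{r,a}u/n_r}+ku/n_r$.

*Global noise.* With probability at least $1-e^{-u}$, it adds at most $2dku/(\epsilon n_r)$.

*Local noise.* The variables $|A_r|\mathbf 1\{I_t=a\}\mathrm{Lap}(2d/\epsilon)$ satisfy the moment condition with $W=2n_rk(2d/\epsilon)^2$ and $B=2dk/\epsilon$. Since $n_r\ge k$, their average is at most $Cdu\,\xi_{\rm L}(n_r)$ in absolute value.

There are at most $dT^2$ choices of coordinate, arm and batch, so all these bounds hold together with probability at least $1-1/T$. By (4) and $|\zeta|\le1/2$, an error of $\delta$ in every coordinate gives an error of at most $3\delta+1/T$ in $\widetilde G_{r,a}$. The lemma follows for large $C_0$. ∎

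In the global model, this argument gives the sharper bound
$$|\widetilde G_{r,a}-G_{r,a}|\le C_0\,d\log(dT)\Big(\sqrt{\frac{kv_{r,a}}{n_r}}+\frac k{\epsilon n_r}\Big)\quad\text{on }\Gamma_\sigma. \tag{7}$$

### C.3 Proof of Lemma 6.2

Translating the measure does not change $|\varphi|$. Rounding it to finer and finer lattices makes $\varphi$ converge pointwise, and the integrand is bounded. We may therefore assume that the measure is supported on $\{0,b,\dots,Nb\}$ with $Nb=\ell$.

Then $1+e^{2\beta}|\varphi(y)|^2$ is a positive, even trigonometric polynomial in $by$ of degree at most $N$. By the Fejér–Riesz theorem,
$$1+e^{2\beta}|\varphi(y)|^2=q^2\prod_{j=1}^N\big|1-\alpha_je^{-\mathrm iby}\big|^2,$$
where $q>0$ and $|\alpha_j|<1$. Some $\alpha_j$ may be zero. By evenness, the multiset of the $\alpha_j$ is closed under conjugation. Using principal logarithms, define
$$K(z)=\frac{\ell z}2+\log q+\sum_{j=1}^N\log\big(1-\alpha_je^{-bz}\big),\qquad\operatorname{Re}z\ge0 .$$
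This function is real on the real axis. We need two further properties.

First, $\operatorname{Re}(K(z)-\ell z/2)$ is bounded and harmonic, and its boundary values are the nonnegative integrand of the lemma. Hence $\operatorname{Re}K>0$ in the open half-plane, and the integral equals $K(1)-\ell/2$. Also $K(0)=\frac12\log(1+e^{2\beta})>\beta$.

Second, the derivative
$$K'(z)=\frac b2\sum_{j=1}^N\frac{1+\alpha_je^{-bz}}{1-\alpha_je^{-bz}}$$
has positive real part. Hence $\operatorname{Im}K(x+\mathrm iy)$ is strictly increasing in $y$, so $K$ is real only on the real axis. There it is increasing, and so it exceeds $\beta$.

It follows that in the open half-plane $K$ is never purely imaginary and never lies in $[-\beta,\beta]$. So $K^2-\beta^2$ avoids $(-\infty,0]$, and its principal square root $H$ is analytic with $\operatorname{Re}H>0$. Harnack's inequality in the half-plane gives $H(x)\le xH(1)$ for real $x\ge1$. Since $H(x)/x\to\ell/2$ as $x\to\infty$, we get $H(1)\ge\ell/2$. That is, $K(1)\ge\sqrt{\beta^2+\ell^2/4}$. ∎

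### C.4 Proof of Lemma 6.3

If $\eta\ge\Lambda(\sigma)$, the claim follows from $|D|\le2$. Otherwise put $e^{-\beta}=\eta/\Lambda(\sigma)$, so that $0<\beta\le\log T$. Let
$$z_y=\sigma+\mathrm i(1-\sigma)y,\qquad\varphi(y)=\frac{\Lambda(z_y)}{\Lambda(\sigma)},\qquad w(y)=\sqrt{1+e^{2\beta}|\varphi(y)|^2}.$$
Here $\varphi$ is the characteristic function of $(1-\sigma)\log x$ under the given measure tilted by $x^\sigma$. That variable lies in an interval of length $(1-\sigma)L$.

For $|y|\le\log T$, we have $z_y\in\Gamma_\sigma$, and so
$$|D(z_y)|\,w(y)\le|D(z_y)|+|\Lambda(z_y)D(z_y)|/\eta\le6 .$$
For all other $y$, we have $|D(z_y)|w(y)\le2(1+T)\le6T$. These $y$ have $\omega$-measure at most $1/\log T$.

The Poisson inequality for bounded analytic functions on $\operatorname{Re}z>\sigma$ now gives
$$\log|D(1)|\le\int\log|D(z_y)|\,\omega(dy)\le\log6+1-\int\log w\,d\omega .$$
By Lemma 6.2, the last integral is at least $\log(1/\Psi_{R^{1-\sigma}}(e^{-\beta}))$. ∎

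### C.5 Proofs of Theorems 1(a) and 3(a)

If $L>\log^2T$, then (3) shows that the factor $\Psi_R$ in the claimed bound is at least $1/e$, and the bound is trivial. So assume $L\le\log^2T$. Then $\eta_r\le C\xi(n_r)\log^5T$.

*The best arm survives.* Work on $\mathcal E$. For $a=a^*$ and any active $b$, take $\rho=\nu_{a^*}$ and $\rho'=\nu_b$. These satisfy (5), because $G_{r,b}M_{a^*}=G_{r,a^*}M_b$ and Mellin transforms are bounded by one. By induction, $a^*$ is always active.

*Surviving arms are nearly optimal.* Let $a\in A_{r+1}$, and let $\rho,\rho'$ witness that $a$ passes against $a^*$. Put
$$D=M_{a^*}M_\rho-M_aM_{\rho'}.$$
Then $|D|\le2$. By (5) and $\mathcal E$, we have $|\Lambda_rD|\le4\eta_r$ on $\Gamma_\sigma$. Moreover,
$$D(1)=\mu^*M_\rho(1)-\mu_aM_{\rho'}(1)\ge(\mu^*-\mu_a)M_\rho(1)\ge(\mu^*-\mu_a)\mu_0 .$$
Since $\eta_r\ge1/T$, Lemma 6.3 gives
$$\mu^*-\mu_a\le\frac{6e}{\mu_0}\,\Psi_{R^{1-\sigma}}\big(\eta_r/\Lambda_r(\sigma)\big). \tag{8}$$
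For $\sigma=h$ we have $\Lambda_r(h)\ge R^{-h}\ge1/e$. So the right side is at most $C\Psi_R(\eta_r)/\mu_0$.

*Average regret.* Put $\eta_{-1}=1$, and let $w_r$ be the fraction of the $T$ rounds that lie in batch $r$. Then $w_0=k/T$, and $w_r\le2n_{r-1}/T$ for $r\ge1$. The function $n\xi(n)$ is increasing and there are $O(\log T)$ batches. Hence
$$\sum_rw_r\eta_{r-1}\le C\xi(T)\log^6T.$$
Jensen's inequality and Claim 1 give
$$\mathrm{AR}_T\le\frac1T+\frac C{\mu_0}\sum_rw_r\Psi_R(\eta_{r-1})\le\frac C{\mu_0}\Psi_R\big(\xi(T)\log^6T\big).$$

*Nash regret.* In every round, $a^*$ is active with probability at least $1/2$. So $x_t=\mathbb E[\mu_{I_t}]/\mu^*$ lies in $[1/(2k),1]$. On this interval, convexity gives $\log(1/x)\le2\log(2k)(1-x)$. Using $1-e^{-u}\le u$, we conclude that
$$\mathrm{NR}_T\le\frac{\mu^*}T\sum_t\log\frac1{x_t}\le2\log(2k)\,\mathrm{AR}_T .\qquad∎$$

### C.6 Proof of Lemma 6.4

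Put $\alpha=L/2$, $b=\beta/\alpha$ and $S(z)=\sqrt{z^2+b^2}$. We work with Mellin transforms at real $z\ge0$. They determine finite signed measures on $(0,R]$, and they turn $\circledast$ into multiplication.

*Step 1: the units.* Let $U=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $W=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The matrix $\alpha zU+\beta W$ has eigenvalues $\pm\alpha S(z)$. By the Lie product formula,
$$\cosh(\alpha S(z))=\lim_{N\to\infty}\tfrac12\operatorname{tr}\Big[\big(e^{\alpha zU/N}e^{\beta W/N}\big)^N\Big].$$
The matrix $e^{\beta W/N}$ has nonnegative entries. So each term of the sequence is a nonnegative combination of functions $e^{zu}$ with $|u|\le\alpha$. Setting $z=0$ shows that the total weight is $\cosh\beta$. Take a weak limit point of these weights, normalize it, and map $u$ to $e^{u+\alpha}$. This gives a probability measure $\Pi$ on $[1,R]$ with
$$M_\Pi(z)=e^{\alpha z}\,\frac{\cosh(\alpha S(z))}{\cosh\beta}.$$

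*Step 2: perturbations that these units hide.* For $\theta\ge0$, put
$$F_\theta(z)=e^{-\theta\alpha(S(z)-z)},\qquad x_\theta(t)=b\sqrt{t^2+2\theta\alpha t}.$$
Let $J_0,J_1$ be the Bessel functions. A standard Laplace transform (Abramowitz and Stegun, 1964, Section 29.3) reads
$$F_\theta(z)=1-\int_0^\infty e^{-zt}f_\theta(t)\,dt,\qquad f_\theta(t)=\theta\alpha b^2\,\frac{J_1(x_\theta(t))}{x_\theta(t)} .$$
Let $\chi_\theta$ be the point mass at $1$ minus the image of $f_\theta(t)\,dt$ under $t\mapsto e^{-t}$. Its Mellin transform is $F_\theta$. Substituting $x=x_\theta(t)$ and using $|J_1(x)|\le Cx^{-1/2}$, we find
$$\|\chi_\theta\|=1+\int_0^\infty\frac{\theta\beta\,|J_1(x)|}{\sqrt{x^2+\theta^2\beta^2}}\,dx\le1+C\sqrt{\theta\beta}.$$
For $\theta\in[1,2]$, expanding the hyperbolic cosine gives
$$M_\Pi(z)F_\theta(z)=\frac{R^zF_{\theta-1}(z)+F_{\theta+1}(z)}{2\cosh\beta}.$$
The factor $R^z$ corresponds to a dilation, which preserves the norm. Hence
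$$\|\Pi\circledast\chi_\theta\|\le\frac{\|\chi_{\theta-1}\|+\|\chi_{\theta+1}\|}{2\cosh\beta}\le C\sqrt\beta\,e^{-\beta}.$$

*Step 3: averaging.* Let $\chi=\int_1^2\chi_\theta\,d\theta/\theta$. The bound on $\|\Pi\circledast\chi\|$ follows from Step 2.

To bound $\|\chi\|$, note that $J_0'=-J_1$ and $\partial_\theta x_\theta=\alpha b^2t/x_\theta$. Therefore
$$\int_1^2f_\theta(t)\,\frac{d\theta}\theta=\frac{J_0(x_1(t))-J_0(x_2(t))}t .$$
We have $x_1\le x_2\le\sqrt2x_1$, together with $|1-J_0(x)|\le x^2/4$ and $|J_0(x)|\le Cx^{-1/2}$. So the numerator is at most $C\min\{x_1^2,x_1^{-1/2}\}$ in absolute value. Also
$$\frac{d\log x_1}{d\log t}=\frac{t+\alpha}{t+2\alpha}\ge\frac12.$$
It follows that
$$\|\chi\|\le\log2+C\int_0^\infty\min\{x^2,x^{-1/2}\}\,\frac{dx}x\le C .$$

Finally, $F_\theta(1)=\psi^\theta$. Using $(1-e^{-u})/u\ge1/(1+u)$ with $u=\log(1/\psi)$, we get
$$\int y\,\chi(dy)=\int_1^2\psi^\theta\,\frac{d\theta}\theta\ge\frac\psi2\int_0^1\psi^v\,dv\ge\frac\psi{2\log(e/\psi)} .\qquad∎$$

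### C.7 Proofs of Theorems 1(b) and 3(b)

Let $\xi$ be $k/T$, $k/(\epsilon T)$ or $\xi_{\rm L}(T)$, for no privacy, global privacy or local privacy respectively. Put $p=\min\{\xi,1/e\}$, and apply Lemma 6.4 with $e^{-\beta}=p/\log(1/p)$. Then $1\le\beta\le2\log(1/p)$, so $\sqrt\beta e^{-\beta}\le\sqrt2\,p$. After multiplying $\chi$ by a small absolute constant, we have
$$\|\chi\|\le1,\qquad\|\Pi\circledast\chi\|\le\tau:=\xi/16,\qquad g:=\tfrac14\int y\,\chi(dy)\ge c\,\underline\Psi_R(\xi).$$

*The instances.* Complete the positive and negative parts of $\chi$ to probability measures $\rho_+$ and $\rho_-$ by adding mass at $0$. For $u\in[0,1]$, let
$$\nu^u=\tfrac12\delta_1+\tfrac12\big((1-u)\rho_-+u\rho_+\big).$$
Its mean is at least $1/2$, and it exceeds the mean of $\nu^0$ by $2ug$.

Draw the units independently from $\Pi$. Since $\mathrm{NR}_T\ge\mathrm{AR}_T$ for each unit sequence, it suffices to bound from below the expectation of $\mathrm{AR}_T$ over the units. The learner now faces an ordinary stochastic bandit, in which an arm with distribution $\nu^u$ yields rewards with law $P^u=\Pi\circledast\nu^u$. We have
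$$P^1-P^0=\tfrac12\big(\Pi\circledast\chi-\chi((0,1])\,\delta_0\big).$$
The measures $\chi$ and $\Pi\circledast\chi$ have the same total mass. So $P^0$ and $P^1$ are at total variation distance at most $\tau$.

In the first instance, arm $1$ has distribution $\nu^{1/2}$ and all other arms have $\nu^0$. Write $\mathbb P$ for the law of a run, and $N_a$ for the number of pulls of arm $a$. Choose $b\ne1$ with $\mathbb E N_b\le T/(k-1)\le2T/k$. The second instance, with law $\mathbb P'$, replaces the distribution of arm $b$ by $\nu^1$.

Let $F=\{N_1>T/2\}$. The two average regrets are at least $\frac g2\mathbb P(F^c)$ and $\frac g2\mathbb P'(F)$. It remains to show that $\mathbb P(F)\ge1/2$ implies $\mathbb P'(F)\ge c$.

*No privacy.* Couple the two runs, using a maximal coupling at each pull of $b$. They separate with probability at most $\tau\,\mathbb EN_b\le1/8$. Thus $\mathbb P'(F)\ge3/8$.

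*Local privacy.* An $\epsilon$-DP channel maps two laws at total variation distance at most $\tau$ to laws with Kullback–Leibler divergence at most $4(e^\epsilon-1)^2\tau^2\le12\epsilon^2\tau^2$ (Duchi et al., 2018, Theorem 1). By the chain rule, the divergence between the two transcripts of arms and reports is at most
$$12\epsilon^2\tau^2\,\mathbb EN_b\le24/256.$$
Pinsker's inequality gives $\mathbb P'(F)\ge1/4$.

*Global privacy.* We use a hybrid argument in the spirit of Karwa and Vadhan (2018) and Azize and Basu (2022). The probability of an arm sequence $a_{1:T}$ is the integral of $\Pr[a_{1:T}\mid x]$ against the product of the reward laws of $a_1,\dots,a_T$.

Integrate out all coordinates but one. The resulting function $f$ satisfies $\sup f\le e^\epsilon\inf f$. Hence
$$\int f\,dP^0\le\int f\,dP^1+\tau(e^\epsilon-1)\inf f\le e^{2\epsilon\tau}\int f\,dP^1 .$$
Changing the coordinates with $a_t=b$ one at a time gives
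$$\mathbb P(a_{1:T})\le e^{2\epsilon\tau N_b}\,\mathbb P'(a_{1:T}).$$
By Markov's inequality, $F\cap\{N_b\le8T/k\}$ has $\mathbb P$-probability at least $1/4$. On this event $2\epsilon\tau N_b\le1$. Thus $\mathbb P'(F)\ge1/(4e)$. ∎

### C.8 Proof of Theorem 5

We have $\Psi_{T^\lambda}(T^{-1/2})=T^{-\gamma(\lambda)}$, so the local statement follows from Theorem 3 and Claim 1. In the rest of the proof, hidden constants may depend on $k,\epsilon,\mu_0$ and $\lambda$.

The function $\gamma$ is convex and strictly decreasing. Put
$$B=\lceil2/|\gamma'(\lambda)|\rceil,\qquad\sigma_0=\min\{1,1/(4\lambda)\},\qquad\mathcal S=\{2^{-j}\sigma_0:1\le j\le B\}.$$
Take $T$ large enough that $h<\min\mathcal S$.

*The algorithm.* Modify GDP-ME as follows. For each $\sigma\in\mathcal S$, include the features for $\Gamma_\sigma$ and the extra feature $x^{2\sigma-2h}$. Let $d$ be the new total dimension. The privacy proof is unchanged.

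The extra feature gives an estimate $\widetilde v^{\,\sigma}_{r,a}$ of the quantity $v_{r,a}$ of Appendix C.2. Require an arm to pass (5) on every segment $\Gamma_\sigma$, with $\eta_r$ replaced by
$$\eta_r^\sigma=C_0\,d\log(dT)\Bigg(\sqrt{\frac{k\,(\max_{a\in A_r}\widetilde v^{\,\sigma}_{r,a}+\eta_r)_+}{n_r}}+\frac k{\epsilon n_r}\Bigg).$$
By the argument of Appendix C.2, with probability at least $1-1/T$, bound (7) holds on every segment and every $\widetilde v^{\,\sigma}_{r,a}$ has error at most $\eta_r$. On this event $\eta^\sigma_r$ bounds the error on $\Gamma_\sigma$. As in Appendix C.5, the best arm survives, and (8) holds with $\eta_r^\sigma$ for each $\sigma\in\mathcal S$.

We have $v_{r,a}\le\Lambda_r(2\sigma-2h)\le e^2\Lambda_r(2\sigma)$ and $\Lambda_r(\sigma)\ge R^{-\sigma}$. Since $\eta_r=\widetilde O(n_r^{-1/2})$, it follows that
$$\frac{\eta_r^\sigma}{\Lambda_r(\sigma)}=\widetilde O\Bigg(n_r^{-1/2}\,\frac{\sqrt{\Lambda_r(2\sigma)}}{\Lambda_r(\sigma)}+n_r^{-3/4}R^\sigma\Bigg). \tag{9}$$

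*Choosing a segment.* Fix a batch with $n_r\ge\sqrt T$. The function $q(\sigma)=\sigma^{-1}\log\Lambda_r(\sigma)$ takes values in $[-L,0]$. The $B$ differences $q(2\sigma)-q(\sigma)$, for $\sigma\in\mathcal S$, telescope. So one of them is at most $L/B$, and for that $\sigma$,
$$\frac{\sqrt{\Lambda_r(2\sigma)}}{\Lambda_r(\sigma)}=e^{\sigma(q(2\sigma)-q(\sigma))}\le R^{\sigma/B}.$$
Also $R^\sigma\le T^{1/8}\le n_r^{1/4}$. Thus (9) is $\widetilde O(n_r^{-1/2}R^{\sigma/B})$. By (8) and Claim 1, every arm in $A_{r+1}$ has gap
$$\widetilde O\Big(\sqrt{T/n_r}\;T^{\lambda\sigma/B-\gamma(\lambda(1-\sigma))}\Big).$$
By convexity,
$$\gamma(\lambda(1-\sigma))\ge\gamma(\lambda)+\lambda\sigma|\gamma'(\lambda)|\ge\gamma(\lambda)+2\lambda\sigma/B.$$
So the gap is $\widetilde O(\sqrt{T/n_r}\;T^{-\gamma(\lambda)-\kappa_0})$, where $\kappa_0=\lambda\sigma_02^{-B}/B$.

*Summing over batches.* Batch $r+1$ has at most $2n_r$ rounds, and $\sum_r(2n_r/T)\sqrt{T/n_r}=O(1)$. The earlier batches contain $O(\sqrt T)$ rounds in total. Therefore
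$$\mathrm{AR}_T=\widetilde O\big(T^{-\gamma(\lambda)-\kappa_0}+T^{-1/2}\big).$$
As in Appendix C.5, $\mathrm{NR}_T\le2\log(2k)\mathrm{AR}_T$. Since $\gamma(\lambda)<1/2$, the theorem holds with $\kappa=\min\{\kappa_0,\,1/2-\gamma(\lambda)\}$. ∎
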